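\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\gap}{\mathrm{gap}}

\title{When Is the Dirichlet Process Objective a Lower Bound on Mutual Information?\\
A Sharp Chi-Square Law and a Finite-Batch Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural estimators of mutual information (MI) often maximize the Donsker--Varadhan objective over a critic. The DPMINE estimator evaluates this objective under a Dirichlet process posterior. Its random weights raise the expected objective, and the increase has been interpreted as a tightening of the bound. We ask how large the increase is and whether the result is still a bound.
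We first prove that a Dirichlet process with concentration $\alpha$ turns the variational formula for the Kullback--Leibler divergence into one whose value lies between $\KL+c_*\chi^2/\alpha$ and $\KL+\chi^2/\alpha$. This holds for all pairs of distributions and all $\alpha>0$, and the constants $c_*\approx0.396$ and $1$ are optimal.
Despite this overshoot, we show that with zero prior mass the objective, averaged over the batch, is a lower bound on MI for every critic and every batch size $n$. The same holds for a row-wise version, which dominates InfoNCE on every batch and has bias $O(n^{-2})$ under a moment condition. Flat Dirichlet weights are second-order optimal among valid exchangeable weights with bounded normalized fourth moments.
Finally, any positive prior mass $a$ can destroy the guarantee. A Gaussian base measure $H$ whose marginals are singular to those of the data contributes a term of order $e^{2\MI(H)}/(a+n)$, however small $a$ is.
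\end{abstract}

\section{Introduction}\label{sec:intro}
Mutual information is a common training criterion in representation learning and generative modeling. It is rarely computable, so one maximizes a variational surrogate over an auxiliary function, the critic. A large value of the surrogate is evidence of dependence only if the surrogate is a lower bound. This property is fragile. The Donsker--Varadhan (DV) objective used by \citet{belghazi} is a lower bound for the population, but its mini-batch version need not be one, even in expectation \citep{poole}.

\citet{dpmine} proposed a Bayesian nonparametric version, DPMINE. It replaces the empirical distribution of the batch by a draw from a Dirichlet process (DP) posterior. Using Jensen's inequality, they compare its posterior mean with the DV objective at a fixed critic, as the sample size grows, and conclude that the bound becomes tighter. That comparison controls the new objective only from below. It does not say whether the objective stays under the MI, or how far an optimized critic can exploit the random weights.

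We answer both questions for the untruncated process, at every sample size. Given the batch, the optimized objective exceeds the MI of the posterior mean distribution by a chi-square divergence over the concentration, up to sharp constants (Theorem~\ref{thm:chi}). An opposite effect appears on averaging over batches, because the observed pairs also occur among the negative pairs. With zero prior mass, this second effect always suffices to restore a lower bound (Theorem~\ref{thm:valid}). If each observation is given its own normalizer, the two effects cancel to first order and the bound still holds. In that form the Dirichlet weights are asymptotically the best exchangeable weights (Theorem~\ref{thm:opt}). Mass drawn from the prior need not be compensated in this way, and it can inflate the objective exponentially in the dimension (Theorem~\ref{thm:prior}).

Section~\ref{sec:back} reviews variational bounds and earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:end} concludes. Notation, proofs and limitations are in the Appendix.

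\section{Fundamentals of variational bounds and reweighted batches}\label{sec:back}

\subsection{Mutual information}
Write $\mu(g)=\int g\,d\mu$. For probability measures $P\ll Q$ with $r=dP/dQ$, put $\KL(P,Q)=P(\ln r)$ and $\chi^2(P,Q)=P(r)-1$. Both are infinite if $P\not\ll Q$. A \emph{critic} is a bounded measurable function $T$. The formula of \citet{dv} is
\begin{equation}\label{eq:dv}
\KL(P,Q)=\sup_T\{P(T)-\ln Q(e^T)\}.
\end{equation}
If $P$ is the law of a pair $(X,Y)$, we take $Q=P_X\otimes P_Y$ and write $\MI(P)$ and $\chi^2(P)$ for the two divergences. A \emph{batch} consists of $n\ge2$ independent pairs $(X_i,Y_i)\sim P$, and $T_{ij}=T(X_i,Y_j)$.

\subsection{Finite batches and reweighting}
\citet{song-limit} showed that the asymptotic variance of the sampled DV objective at the optimal critic grows exponentially with the MI. \citet{mcallester} proved a logarithmic limit on distribution-free, high-confidence lower bounds. The standard objective that is a lower bound in expectation is InfoNCE \citep{oord,poole},
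\[
\LL^{\mathrm{NCE}}(T)=\frac1n\sum_{i=1}^n\Big(T_{ii}-\ln\frac1n\sum_{j=1}^ne^{T_{ij}}\Big)\le\ln n .
\]
Its population optimum is attained at $T=\ln r$ and is an $n$-way Jensen--Shannon divergence \citep{ryu}. The bound of \citet{nwj} has no bias at its optimal critic, but it shares the exponential variance.

The closest work on reweighting is that of \citet{song-ml}. They show that down-weighting the positive term in each InfoNCE denominator can break the lower bound. They recover a bound, with a higher ceiling, by pooling the negative samples of many positives in one denominator. Jackknife corrections remove the $1/n$ bias of related multi-sample bounds, but give up the guarantee of being a bound \citep{nowozin,sobolev}. \citet{mattei} use the convex order to show that uniform weights are best for importance-weighted likelihood lower bounds with exchangeable samples. In our problem the logarithm has the opposite sign, so random weights raise the objective and the difficulty is to prove that it remains a bound. We know of no earlier determination of the optimized DP objective, and of no finite-batch guarantee for it.

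\section{The DP objective: its optimum and its validity}\label{sec:main}

\subsection{Dirichlet process and the DPMINE objective}
Fix a prior mass $a\ge0$ and a base probability measure $H$ for the pair $(X,Y)$. The posterior given the batch is $\mathrm{DP}(\alpha,H^*)$ \citep{ferguson}, where
\[
\alpha=a+n,\qquad H^*=\frac1\alpha\Big(aH+\sum_{i=1}^n\delta_{(X_i,Y_i)}\Big).
\]
The case $a=0$ is the Bayesian bootstrap \citep{rubin}. Draw, independently, $N$ atoms $(X_\ell^*,Y_\ell^*)\sim H^*$, weights $J\sim\mathrm{Dirichlet}(\alpha/N,\dots,\alpha/N)$ and a uniform permutation $\pi$. The KL-based objective of \citet{dpmine} is
\[
\LL^N(T)=\sum_{\ell=1}^NJ_\ell T(X_\ell^*,Y_\ell^*)-\ln\sum_{\ell=1}^NJ_\ell e^{T(X_\ell^*,Y_{\pi(\ell)}^*)}.
\]
To remove the truncation level $N$, define
\[
\Lambda_{\alpha,Q}(T)=\E_{F\sim\mathrm{DP}(\alpha,Q)}\ln F(e^T),\qquad
\LL(T)=H^*(T)-\Lambda_{\alpha,H_X^*\otimes H_Y^*}(T).
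\]

\begin{proposition}[Truncation]\label{prop:trunc}
For every batch and every critic,
\[
\big|\E[\LL^N(T)\mid\mathrm{batch}]-\LL(T)\big|\le3e^{2(\sup T-\inf T)}/N .
\]
\end{proposition}

Thus, in the limit of large $N$, training with fresh posterior draws ascends $\LL(T)$ if the batch is fixed, and $\E\LL(T)$ if the batch is also refreshed.

\subsection{A sharp chi-square law}
For any probability measures $P,Q$ and any $\alpha>0$, the DP analogue of \eqref{eq:dv} is
\[
D_\alpha(P,Q)=\sup_T\{P(T)-\Lambda_{\alpha,Q}(T)\}.
\]
Jensen's inequality gives $D_\alpha\ge\KL$. To describe the excess, let $\xi$ be a standard exponential variable. Define a function $g$ on $(0,\infty)$, through a parameter $y>0$, and a constant $c_*$ by
\begin{equation}\label{eq:cstar}
\rho=\E\ln(1+y\xi),\qquad g(\rho)=-\ln\E\frac1{1+y\xi},\qquad
c_*=\inf_{\rho>0}\frac1{\rho^2}\int_0^\rho g .
\end{equation}

\begin{theorem}[Chi-square law]\label{thm:chi}
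For all $P$, $Q$ and $\alpha>0$,
\[
\KL(P,Q)+c_*\frac{\chi^2(P,Q)}\alpha\ \le\ D_\alpha(P,Q)\ \le\ \KL(P,Q)+\frac{\chi^2(P,Q)}\alpha .
\]
Neither of the constants $c_*$ and $1$ can be improved, and $3/8\le c_*\le1/2$.
\end{theorem}

Numerical evaluation of \eqref{eq:cstar} gives $c_*\approx0.396$; no proof uses this value. The theorem shows that $D_\alpha$ is finite exactly when $\chi^2$ is. Since $\chi^2\ge e^{\KL}-1$, the excess grows at least exponentially once $\KL$ passes $\ln\alpha$.

\begin{remark}
Suppose that $a>0$, that $H$ has atomless marginals, and that neither coordinate of the batch has ties. The density of $H^*$ with respect to $H_X^*\otimes H_Y^*$ is $\alpha$ at the data points. On the diffuse part it is $\alpha/a$ times the corresponding density for $H$. Hence $\chi^2(H^*)=n+\chi^2(H)$, and
\[
\MI(H^*)+c_*\frac{n+\chi^2(H)}{n+a}\le\sup_T\LL(T)\le\MI(H^*)+\frac{n+\chi^2(H)}{n+a}.
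\]
This statement is conditional on the batch, so $a$ and $H$ may depend on the data.
\end{remark}

\subsection{Validity and optimality of the Bayesian bootstrap}
Let $W$ be an exchangeable random probability vector of length $n$, independent of the batch. Give each observation its own normalizer by setting
\[
\RR_W(T)=\frac1n\sum_{i=1}^n\Big(T_{ii}-\E_W\ln\sum_{j=1}^nW_je^{T_{ij}}\Big).
\]
Call $W$ \emph{valid} if $\E\RR_W(T)\le\MI(P)$ for all $P$ and $T$. Constant weights give InfoNCE. We write $\RR$ for the case $W\sim\mathrm{Dirichlet}(1,\dots,1)$. One draw of $W$ estimates $\RR$ without bias, at the cost of InfoNCE. Let $h_k=\sum_{j=1}^k1/j$.

\begin{theorem}[Validity]\label{thm:valid}
Let $a=0$ and $n\ge2$.
\begin{itemize}
\item[$i.$] For every $P$ and every critic, $\E\LL(T)\le\E\RR(T)\le\MI(P)$.
\item[$ii.$] On every batch, $\LL^{\mathrm{NCE}}(T)\le\RR(T)\le\LL^{\mathrm{NCE}}(T)+h_{n-1}-\ln n$. The suprema of $\E\LL(T)$ and of $\E\RR(T)$ over $P$ and $T$ both equal $h_{n-1}$, which exceeds $\ln n$.
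\item[$iii.$] For $0<\beta<1$, the weights $\mathrm{Dirichlet}(\beta,\dots,\beta)$ are not valid.
\end{itemize}
\end{theorem}

We measure accuracy at the log density ratio. For $\MI(P)<\infty$, put
\[
\gap_W(P)=\MI(P)-\E\RR_W(\ln r)=\E\ln\sum_{j=1}^nW_j\,r(X_1,Y_j).
\]
Also let $\mathsf V(P)=\E\operatorname{Var}(r(X,Y)\mid X)$, where $(X,Y)\sim P$.

\begin{theorem}[Second-order optimality]\label{thm:opt}\leavevmode
\begin{itemize}
\item[$i.$] If $P(r^2)<\infty$ and $W\sim\mathrm{Dirichlet}(1,\dots,1)$, then
\[
0\le\gap_W(P)\le\frac{2P(r^2)}{n(n+1)},\qquad\lim_{n\to\infty}n^2\gap_W(P)=\mathsf V(P).
\]
\item[$ii.$] Let $W^{(n)}$ be any valid exchangeable weights with $\sup_n\E(nW_1^{(n)})^4<\infty$. For every $P$ with bounded $\ln r$,
\[
\liminf_{n\to\infty}n^2\gap_{W^{(n)}}(P)\ge\mathsf V(P).
\]
\end{itemize}
\end{theorem}

For bounded $\ln r$, the gap of InfoNCE is $\chi^2(P)/(2n)+O(n^{-2})$, as \eqref{eq:expand} below shows. The Bayesian bootstrap removes the leading term and remains a bound. Part (ii) says that it is optimal at each such $P$ separately, with the exact constant.

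\subsection{The effect of the prior}
\begin{theorem}[Positive prior mass]\label{thm:prior}
Let $a>0$ and $H$ be fixed, and put
\[
\bar I=\frac n\alpha\Big(\MI(P)+\ln\frac\alpha n\Big)+\frac a\alpha\Big(\MI(H)+\ln\frac\alpha a\Big).
\]
\begin{itemize}
\item[$i.$] For every $P$, $\ \sup_T\E\LL(T)\le\bar I+(1+\chi^2(H))/\alpha$.
\item[$ii.$] If $H_X\perp P_X$ and $H_Y\perp P_Y$, then $\sup_T\E\LL(T)\ge c_*(1+\chi^2(H))/\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:gauss}
The chi-square term carries no factor of $a$, so it survives as $a\downarrow0$. \citet{dpmine} use a Gaussian base measure. For a nondegenerate Gaussian $H$ with canonical correlations $\varrho_k$, Mehler's formula gives $1+\chi^2(H)=\prod_k(1-\varrho_k^2)^{-1}=e^{2\MI(H)}$. Part (ii) then applies whenever $X$ and $Y$ are each discrete or confined to a manifold of lower dimension.
\end{remark}

\section{Examples}\label{sec:ex}
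\paragraph{A shared symbol:}
Let $X=Y$ be uniform on $k$ symbols. At the critic $\ln r$, a row of $\RR$ equals $h_{n-1}-h_B$, where $B\sim\mathrm{Binomial}(n-1,1/k)$ counts the other observations with the same symbol. Using $h_B=\int_0^1(1-(1-u)^B)\,du/u$, we get
\[
\E\RR(\ln r)=\sum_{j=1}^{n-1}\frac{(1-1/k)^j}j .
\]
This is a partial sum of the Taylor series of $\MI(P)=\ln k$. In this case $\RR$ is a known digamma estimator of entropy \citep{schurmann}. The choice $k=2$, $n=16$ is a noiseless version of the sign experiment of \citet{dpmine}. The gap of $\RR$ is then below $2\times10^{-6}$, while that of InfoNCE is at least $1/32$ by Pinsker's inequality.

\paragraph{Independent data and a Gaussian prior:}
Let $X$ and $Y$ be independent vectors in $\{-1,1\}^{100}$. Let $H$ be Gaussian with all $100$ canonical correlations equal to $1/2$, and take $n=16$. For every $0<a\le1$ we have $\MI(P)=0$ and $\bar I<2$, but
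\[
\sup_T\E\LL(T)\ge\tfrac38\,(4/3)^{100}/17>10^{10}.
\]
For $a=0$ the same supremum is zero.

\section{Concluding remarks}\label{sec:end}
The two ingredients of the DP objective act differently. The Dirichlet weights on the data raise the objective while keeping it below the MI, and in row-wise form they do so optimally to second order. The base measure can add a chi-square term that is unrelated to the data. When a lower bound is required, these results support taking $a=0$ and normalizing by rows. Theorem~\ref{thm:valid} identifies the smallest valid concentration for the row-wise objective. We have not determined the smallest one for the objective with a single normalizer.

\appendix

\section{Notations}
\begin{itemize}
\item All spaces are standard Borel.
\item $\psi$ is the digamma function. We use its strict concavity, the identity $\psi(x+1)=\psi(x)+1/x$, and the formulas of Gauss and Binet:
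\begin{gather}
\psi(x)-\psi(y)=\int_0^\infty\frac{e^{-yt}-e^{-xt}}{1-e^{-t}}\,dt,\label{eq:gauss}\\
\psi(x)=\ln x-\frac1x+\eta(x),\qquad\eta(x)=\int_0^\infty\Big(\frac1t-\frac1{e^t-1}\Big)e^{-xt}\,dt.\label{eq:binet}
\end{gather}
The function $\eta$ is decreasing and convex, and $0<\eta(x)<1/x$.
\item $G_\mu$ is the gamma process with finite nonzero shape measure $\mu$, so that $\E e^{-G_\mu(f)}=e^{-\mu(\ln(1+f))}$ for $f\ge0$. Normalizing $G_{\alpha Q}$ gives $\mathrm{DP}(\alpha,Q)$ \citep{ferguson}.
\item $A(\mu,T)=\E\ln G_\mu(e^T)$. Thus $\Lambda_{\alpha,Q}(T)=A(\alpha Q,T)-\psi(\alpha)$.
\item After conditioning on $X_1=x$, we put $R_j=r(x,Y_j)$. Under $\E_0$ all the $Y_j$ are independent with law $P_Y$, so the $R_j$ are IID with mean one. The true conditional expectation is $\E_0[R_1\,\cdot\,]$, and terms multiplied by a vanishing $R_j$ are read as zero.
\end{itemize}

\section{Theoretical proofs}

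\subsection{A digamma inequality}
Passing to the Laplace transform of the unnormalized process is a standard device for Dirichlet means \citep{rlp}. The identity $\ln z=\int_0^\infty(e^{-s}-e^{-sz})\,ds/s$ gives
\begin{align}
A(\mu,T)&=\int_0^\infty\big(e^{-s}-e^{-\mu(\ln(1+se^T))}\big)\frac{ds}s,\label{eq:A}\\
\Lambda_{\alpha,Q}(T)&=\int_0^\infty(1+s)^{-\alpha}\big(1-e^{-\alpha Q(\phi_s(T))}\big)\frac{ds}s,
\qquad\phi_s(t)=\ln\frac{1+se^t}{1+s}.\label{eq:Lambda}
\end{align}
In particular, $A(\mu,T)$ is nondecreasing and concave in $\mu$.

\begin{lemma}\label{lem:digamma}
If a probability measure $\nu$ has density $p$ with respect to $\mu$, then
\[
A(\mu,T)\ge\nu(T)+\nu(\psi(1/p)).
\]
\end{lemma}
\begin{proof}
We have $\mu(\ln(1+se^T))\ge\nu(p^{-1}\ln(1+se^T))$. By Jensen's inequality,
\[
e^{-\mu(\ln(1+se^T))}\le\nu\big((1+se^T)^{-1/p}\big).
\]
Insert this in \eqref{eq:A} and use $\int_0^\infty(e^{-s}-(1+se^t)^{-b})\,ds/s=t+\psi(b)$, which is \eqref{eq:A} for a constant critic. The positive part of this last integrand has integral at most $\ln_+(be^t)\le be^t$, and $\nu(1/p)\le\mu(1)$. This justifies exchanging the integrals.
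\end{proof}

\subsection{Proof of Proposition \ref{prop:trunc}}
Condition on the batch and put $Q^*=H_X^*\otimes H_Y^*$. After a shift of $T$ we have $1\le e^T\le K:=e^{\sup T-\inf T}$. The first sum in $\LL^N$ has mean $H^*(T)$. Given the atoms and $\pi$, the logarithmic term has mean $\Lambda_{\alpha,\widehat Q}(T)$, where $\widehat Q=N^{-1}\sum_\ell\delta_{(X_\ell^*,Y_{\pi(\ell)}^*)}$.

Fix $s$ and let $c=Ks/(1+s)$, so that $0\le\phi_s(T)\le c$. Put $Z=(\widehat Q-Q^*)(\phi_s(T))$. Given $\pi$, each summand of $\widehat Q(\phi_s(T))$ is independent of all but at most two others, and it has mean $Q^*(\phi_s(T))$ unless $\pi(\ell)=\ell$. The number of fixed points has mean $1$ and second moment at most $2$. Hence $|\E Z|\le c/N$ and $\E Z^2\le3c^2/(4N)+2c^2/N^2\le3c^2/N$. Taylor's formula in \eqref{eq:Lambda} now gives
\[
|\E\Lambda_{\alpha,\widehat Q}(T)-\Lambda_{\alpha,Q^*}(T)|
\le\frac1N\int_0^\infty(1+s)^{-\alpha}\Big(\alpha c+\frac32\alpha^2c^2\Big)\frac{ds}s
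=\frac1N\Big(K+\frac{3\alpha K^2}{2(\alpha+1)}\Big),
\]
which is at most $3K^2/N$.\qed

\subsection{Proof of Theorem \ref{thm:chi}}
Since $D_\alpha\ge\KL$, we may assume that $r=dP/dQ$ exists.

\paragraph{Upper bound.}
Assume $\chi^2(P,Q)<\infty$. Lemma~\ref{lem:digamma} with $\mu=\alpha Q$ and $\nu=P$, followed by \eqref{eq:binet}, gives
\[
D_\alpha\le\psi(\alpha)-P(\psi(\alpha/r))=\KL+\frac{\chi^2}\alpha+\eta(\alpha)-P(\eta(\alpha/r)).
\]
Since $P(1/r)\le1$ and $\eta$ is convex and decreasing, $P(\eta(\alpha/r))\ge\eta(\alpha)$.

\paragraph{Lower bound.}
Let $V\sim\mathrm{Beta}(1,\alpha)$ and $u=e^t-1$. Using $1-e^{-x}\le x$ in \eqref{eq:Lambda} and substituting $v=s/(1+s)$, we obtain
\[
\Lambda_{\alpha,Q}(T)\le Q(\Psi(T)),\qquad
\Psi(t)=\alpha\int_0^\infty(1+s)^{-\alpha}\phi_s(t)\frac{ds}s=\E\frac{\ln(1+uV)}V .
\]
Differentiation and integration by parts give
\begin{equation}\label{eq:Psi}
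\Psi'(t)=e^t\,\E\frac1{1+uV}=1+\alpha\int_0^1\frac{u(1-v)^\alpha}{1+uv}\,dv=1+\alpha\E\ln(1+uV).
\end{equation}
So $\Psi'$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $\Phi(r)=\sup_t\{rt-\Psi(t)\}$. Then $\Phi(1)=0$ and $\Phi'=(\Psi')^{-1}$. Take for $T$ the truncation of $\Phi'(r)$ to $[-M,M]$, with $\Phi'(0)=-\infty$. The function $rT-\Psi(T)$ is nonnegative and increases to $\Phi(r)$ as $M\to\infty$. Therefore $D_\alpha\ge Q(\Phi(r))$.

Define $g_\alpha$ through the parameter $u>-1$ by
\[
\rho=\E\ln(1+uV),\qquad g_\alpha(\rho)=-\ln\E\frac1{1+uV}.
\]
Equation \eqref{eq:Psi} says that $\Phi'(r)=\ln r+g_\alpha(\rho)$ at $r=1+\alpha\rho$. Thus
\begin{equation}\label{eq:Phi}
\Phi(r)=r\ln r-r+1+\alpha\int_0^{(r-1)/\alpha}g_\alpha ,
\end{equation}
including at $r=0$ by a limit. It remains to show that $\int_0^\rho g_\alpha\ge c_*\rho^2$.

Jensen's inequality gives $g(\rho)\le\rho$ and $g_\alpha(\rho)\le\rho$. The first shows that $c_*\le1/2$. The second shows that $\int_0^\rho g_\alpha\ge\rho^2/2$ when $\rho<0$.

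For $\rho>0$ we show that $g_\alpha(\rho)\ge g(\rho)$, by the classical single-crossing argument \citep{karlin}. Realize $V=1-e^{-\xi/\alpha}$. Choose $u,y>0$ so that $U_1=\ln(1+uV)$ and $U_2=\ln(1+y\xi)$ both have mean $\rho$. The ratio $V/\xi$ is strictly decreasing in $\xi$, so $U_1-U_2$ changes sign once, from positive to negative, at some $\xi_0$. Since $U_1$ increases with $\xi$,
\[
e^{-U_2}-e^{-U_1}\ge e^{-U_1}(U_1-U_2)\ge e^{-U_1(\xi_0)}(U_1-U_2).
\]
Taking expectations gives $g_\alpha(\rho)\ge g(\rho)$, and the lower bound follows.

\paragraph{Optimality of the constants.}
Work on $\{0,1\}$ with $Q\{1\}=q\downarrow0$. Up to a shift, every critic is $t\mathbf 1_{\{1\}}$. If $P=\delta_1$, letting $t\to\infty$ gives $D_\alpha\ge\psi(\alpha)-\psi(\alpha q)\sim1/(\alpha q)$. Here $\chi^2\sim1/q$ and $\KL=\ln(1/q)$, so the constant $1$ is optimal for each $\alpha$.

Next let $P\{1\}=r_0q$, where $r_0=1+\alpha\rho$ and $\rho>0$ is fixed. By \eqref{eq:Lambda} and dominated convergence, the concave functions $r_0t-\Lambda_{\alpha,Q}(t\mathbf 1_{\{1\}})/q$ converge pointwise to $r_0t-\Psi(t)$. The limit tends to $-\infty$ at both ends of the line, so the suprema converge, that is, $D_\alpha/q\to\Phi(r_0)$. Also $\KL/q\to r_0\ln r_0-r_0+1$ and $\chi^2/q\to(r_0-1)^2$. By \eqref{eq:Phi},
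\[
\frac{\alpha(D_\alpha-\KL)}{\chi^2}\longrightarrow\frac1{\rho^2}\int_0^\rho g_\alpha .
\]
Now let $\alpha\to\infty$ with $u=\alpha y$. Then $uV\uparrow y\xi$, so both coordinates of the curve defining $g_\alpha$ converge to those defining $g$. The $g_\alpha$ are increasing and $g$ is continuous, so $g_\alpha\to g$ pointwise. Bounded convergence and the infimum over $\rho$ show that $c_*$ is optimal.

\paragraph{The bound $c_*\ge3/8$.}
In \eqref{eq:cstar}, integration by parts gives $\rho=y\E(1+y\xi)^{-1}$. Hence $g=\ln(y/\rho)$ and $y\,d\rho/dy=1-e^{-g}$, so that
\[
g'(\rho)=\frac1{1-e^{-g}}-\frac1\rho .
\]
Moreover $g(\rho)\sim\rho$ at zero, because $\rho=y-y^2+O(y^3)$. Suppose that there is a first $\rho>0$ at which $g=3\rho/4$. There $g'\le3/4$, which rearranges to $3+3g\le(3-g)e^g$. But
\[
(3-g)e^g=\sum_{k\ge0}\frac{(3-k)g^k}{k!}\le3+2g+\frac{g^2}2-\frac{g^4}{24}<3+3g,
\]
since $1-g/2+g^3/24\ge1/3$ for $g\ge0$. So $g(\rho)>3\rho/4$ for all $\rho>0$.\qed

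\subsection{Proof of Theorem \ref{thm:valid}}
\paragraph{Reduction to one row.}
Let $\mu_i=\sum_j\delta_{(X_i,Y_j)}$. When $a=0$ we have $nH_X^*\otimes H_Y^*=n^{-1}\sum_i\mu_i$. Also
\begin{equation}\label{eq:row}
\RR(T)=\frac1n\sum_i\big(T_{ii}-A(\mu_i,T)\big)+\psi(n).
\end{equation}
Concavity of $A$ therefore gives $\LL(T)\le\RR(T)$ on every batch.

Assume $\MI(P)<\infty$ and condition on $X_1=x$. Put $S_n=R_1+\dots+R_n$ and, when $S_n>0$, $p_j=R_j/S_n$. By symmetry, the first row has conditional mean
\[
\psi(n)+\E_0\big[R_1(T_{11}-A(\mu_1,T))\big]
=\psi(n)+\E_0\Big[\frac{S_n}n\Big(\sum_jp_jT_{1j}-A(\mu_1,T)\Big)\Big].
\]
Lemma~\ref{lem:digamma}, for counting measure on $\{1,\dots,n\}$, bounds this by
\[
d_n:=\psi(n)-\E_0[R_1\psi(S_n/R_1)].
\]
This number is finite, since $\psi(1)\le\psi(z)\le z$ for $z\ge1$. We show that $d_n$ is nondecreasing and that $\limsup_nd_n\le\E_0[R_1\ln R_1]$. Integrating over $x$ then proves (i).

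\paragraph{Monotonicity.}
For $u,v>0$ with $u+v\le1$, let $\Delta(u,v)=u[\psi(1/u)-\psi((1-v)/u)]$. By symmetry,
\begin{equation}\label{eq:incr}
d_n-d_{n-1}=\frac1{n-1}-\frac1{n(n-1)}\,\E_0\Big[S_n\sum_{i\ne j}\Delta(p_i,p_j)\Big],
\end{equation}
where the sum runs over indices with $p_i,p_j>0$. Put $k(z)=(1-e^{-z})/z$. The substitution $t=us$ in \eqref{eq:gauss} gives
\[
\Delta(u,v)+\Delta(v,u)=uv\int_0^\infty e^{-s}\big(\kappa e^{vs}+\kappa^{-1}e^{us}\big)\,ds,
\qquad\kappa=\frac{k(vs)}{k(us)}.
\]
Suppose $u\ge v$. Since $k(z)$ decreases and $e^zk(z)$ increases, $1\le\kappa\le e^{(u-v)s}$. The bracket is convex in $\kappa$ and equals $e^{us}+e^{vs}$ at both endpoints of this interval. Hence
\[
\Delta(u,v)+\Delta(v,u)\le\frac{uv}{1-u}+\frac{uv}{1-v}.
\]
If at least two of the $p_i$ are positive, summing over unordered pairs gives
\[
\sum_{i\ne j}\Delta(p_i,p_j)\le\sum_i\frac{p_i}{1-p_i}\sum_{j\ne i}p_j=1 .
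\]
Otherwise the sum is empty. As $\E_0S_n=n$, equation \eqref{eq:incr} gives $d_n\ge d_{n-1}$.

\paragraph{The limit.}
From $\ln z-1/z\le\psi(z)\le\ln z$ and symmetry,
\[
d_n\le\E_0[R_1\ln R_1]-\E_0\Big[\frac{S_n}n\ln\frac{S_n}n\Big]+\E_0\frac{R_1^2}{S_n}.
\]
The middle expectation is nonnegative by Jensen's inequality. The last tends to zero, since $R_1^2/S_n\le R_1$ and $S_n\to\infty$ almost surely. This proves (i).

\paragraph{Part (ii).}
For positive $f_j$, two applications of Jensen's inequality give
\[
\ln\sum_jf_j+\E\ln W_1\le\E\ln\sum_jW_jf_j\le\ln\frac1n\sum_jf_j .
\]
Since $\E\ln W_1=-h_{n-1}$, the stated inequalities follow, and $\LL\le\RR\le h_{n-1}$. Take $X=Y$ atomless and $T=-M\mathbf 1\{x\ne y\}$. The diagonal has $\mathrm{Beta}(1,n-1)$ mass under $\mathrm{DP}(n,H_X^*\otimes H_Y^*)$, so $\LL(T)\uparrow h_{n-1}$ as $M\to\infty$.

\paragraph{Part (iii).}
Let $P$ be uniform on the pairs $x\ne y$ in $\{1,\dots,m\}^2$, so that $\MI(P)=-\ln(1-1/m)\sim1/m$. Take $T=-M\mathbf 1\{x=y\}$. Every row is nonnegative. Keeping only the event that exactly one $Y_j$ equals $X_1$, we get
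\[
\lim_{M\to\infty}\E\RR_W(T)\ge\frac{n-1}m\Big(1-\frac1m\Big)^{n-2}\big[\psi(n\beta)-\psi((n-1)\beta)\big].
\]
For $\beta<1$, strict concavity gives $\psi(z+\beta)-\psi(z)>\beta/z$. With $z=(n-1)\beta$, the bracket exceeds $1/(n-1)$. So the right side exceeds $\MI(P)$ for large $m$.\qed

\subsection{Proof of Theorem \ref{thm:opt}}
First, every valid $W$ has $\gap_W(P)\ge0$. To see this, truncate $\ln r$ to $[-M,M]$ and let $M\to\infty$. The linear term converges to $\MI(P)$. The logarithmic term is at most the integrable variable $\ln(1+R_1)+\sum_{j\ge2}R_j$, so the reverse Fatou lemma applies.

\paragraph{Part (i).}
Condition on $X_1=x$ and call the conditional gap $\gap(x)$. Let $\widetilde R$ have the law of $r(x,Y)$ given $X=x$. Put $m=\E\widetilde R$ and $M=\E\widetilde R^2$, which are finite for almost every $x$. Define
\[
b(z)=z(1-z)^{n-1},\qquad\zeta(w)=\E_0\frac{R_1}{w+R_1}=\E\frac1{w+\widetilde R}\le\frac1{1+w}\qquad(w>0).
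\]
Write $W$ as a normalized vector of independent exponentials. The integral formula for the logarithm, with $w=1/s$, gives
\begin{align*}
\gap(x)&=\int_0^\infty\Big[(1+s)^{-n}-\E_0\frac{R_1}{1+sR_1}\Big(\E_0\frac1{1+sR_1}\Big)^{n-1}\Big]\frac{ds}s\\
&=\int_0^\infty\Big[b\Big(\frac1{1+w}\Big)-b(\zeta(w))\Big]dw .
\end{align*}
The function $\zeta$ decreases from $q=\E_0\mathbf 1\{R_1>0\}$ to zero. Let $w(z)$ be its inverse on $(0,q)$, and set $w(z)=0$ on $[q,1)$. Put $\omega(z)=w(z)+m-1/z$. We claim that
\begin{equation}\label{eq:omega}
0\le\omega(z)\le Mz,\qquad\lim_{z\downarrow0}\omega(z)/z=\operatorname{Var}\widetilde R .
\end{equation}
For $z\ge q$, the bounds follow from $qm\ge1$ (Cauchy--Schwarz) and $m\le1/z+m^2z$. For $z<q$, put $w=w(z)$ and $U=1/(w+\widetilde R)$. Then $z=\E U$ and
\[
\omega(z)=m-\frac{\E[\widetilde RU]}z=\frac1{2z}\E\big[(\widetilde R-\widetilde R')^2UU'\big],
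\]
where primes denote an independent copy. The second expression is nonnegative. It also gives the limit, because $wU\uparrow1$ as $w\to\infty$. By Cauchy--Schwarz, $\E[\widetilde RU]\ge m^2/(wm+M)$. Since $wz\le1$, it follows that $\E[\widetilde RU]/z\ge m^2/(m+Mz)\ge m-Mz$. This proves \eqref{eq:omega}.

For fixed $z$, the set of $w$ with $\zeta(w)<z<1/(1+w)$ has length $1/z-1-w(z)=m-1-\omega(z)$, which is bounded. Fubini's theorem and $\int_0^1b'=0$ give
\[
\gap(x)=-\int_0^1b'(z)\omega(z)\,dz=\int_0^1(nz-1)(1-z)^{n-2}\omega(z)\,dz .
\]
As $nz-1\le(n-1)z$, this is at most $M(n-1)\int_0^1z^2(1-z)^{n-2}dz=2M/(n(n+1))$. Next substitute $z=\lambda/n$. For $n\ge3$ the integrand of $n^2\gap(x)$ is dominated by $M\lambda(1+\lambda)e^{-\lambda/3}$, so
\[
n^2\gap(x)\to\operatorname{Var}\widetilde R\int_0^\infty(\lambda-1)\lambda e^{-\lambda}\,d\lambda=\operatorname{Var}\widetilde R .
\]
The average of $M$ over $x$ is $P(r^2)$, so both conclusions can be integrated over $x$.

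\paragraph{Part (ii).}
Suppose first only that $r$ is bounded above. Condition on $x$ and put
\[
m_k=\E_0(R_1-1)^k,\quad\epsilon=\frac1n\sum_j(R_j-1),\quad\delta=\sum_jW_j(R_j-1),\quad\sigma_k=\sum_jW_j^k .
\]
Let $\E_0$ also average over $W$. By exchangeability, $\gap(x)=\E_0[(1+\epsilon)\ln(1+\delta)]$. The moment assumption gives $\E\sigma_k=O(n^{1-k})$ for $k\le4$, and Jensen's inequality gives $\sigma_2^2\le\sigma_3$ and $\sigma_2^3\le\sigma_4$. Hoeffding's inequality, conditional on $W$, gives $\E_0\delta^6=O(\E\sigma_2^3)=O(n^{-3})$. By H\"older's inequality, $\E_0|\delta|^5$ and $\E_0|\epsilon|\delta^4$ are $O(n^{-5/2})$. Direct expansion gives $\E_0\delta=0$ and
\begin{align*}
\E_0\epsilon\delta&=m_2/n,&\E_0\delta^2&=m_2\E\sigma_2,\\
\E_0\epsilon\delta^2&=m_3\E\sigma_2/n,&\E_0\delta^3&=m_3\E\sigma_3,\\
\E_0\epsilon\delta^3&=3m_2^2\E\sigma_2/n+O(n^{-3}),&\E_0\delta^4&=3m_2^2\E\sigma_2^2+O(n^{-3}).
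\end{align*}
Define
\[
\theta_1=n^2\Big(\frac1n-\frac{\E\sigma_2}2\Big),\quad
\theta_2=n^2\Big(\frac{\E\sigma_3}3-\frac{\E\sigma_2}{2n}\Big),\quad
\theta_3=n^2\Big(\frac{3\E\sigma_2^2}4-\frac{\E\sigma_2}n\Big).
\]
These depend only on the weights, and $\theta_2,\theta_3$ are bounded in $n$. If $\ln r$ is bounded, the fourth-order Taylor expansion of the logarithm gives $n^2\gap(x)=\theta_1m_2+\theta_2m_3-\theta_3m_2^2+O(n^{-1/2})$, uniformly in $x$. Since $\operatorname{Var}\widetilde R=m_2+m_3-m_2^2$, this reads
\begin{equation}\label{eq:expand}
n^2\gap(x)=\theta_2\operatorname{Var}\widetilde R+(\theta_1-\theta_2)m_2+(\theta_2-\theta_3)m_2^2+O(n^{-1/2}).
\end{equation}
If $r$ is only bounded above, \eqref{eq:expand} holds with $\le$, because $\ln(1+\delta)$ lies below its Taylor polynomial of degree five.

Pass to a subsequence that attains the lower limit in (ii) and along which each $\theta_i$ has a limit $\bar\theta_i$, with $\bar\theta_1$ possibly infinite. We test validity on an auxiliary distribution. Let $X$ be uniform on $\mathbb R/\mathbb Z$, and let $Y-X$ be independent of $X$ and uniform on an arc of length $1/(1+\tau)$. Then $m_2=\tau$ and $\operatorname{Var}\widetilde R=0$. Its gap is nonnegative, so
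\[
(\bar\theta_1-\bar\theta_2)+(\bar\theta_2-\bar\theta_3)\tau\ge0\qquad\text{for all }\tau>0 .
\]
In particular, $\bar\theta_1>-\infty$.

Return to $P$. We may assume $\chi^2(P)>0$, since otherwise the gap and $\mathsf V(P)$ both vanish. The average of $m_2$ over $x$ is $\chi^2(P)$. So if $\bar\theta_1=\infty$, then \eqref{eq:expand} shows that the lower limit is infinite. If $\bar\theta_1$ is finite, letting $\tau\to0$ and $\tau\to\infty$ gives $\bar\theta_1\ge\bar\theta_2\ge\bar\theta_3$. Finiteness also forces $n\E\sigma_2\to2$, and then $\E\sigma_2^2\ge(\E\sigma_2)^2$ gives $\bar\theta_3\ge3-2=1$. Averaging \eqref{eq:expand} over $x$ shows that the lower limit is at least $\mathsf V(P)$.\qed

\subsection{Proof of Theorem \ref{thm:prior}}
Dropping the cross terms between the prior and the data gives
\[
\alpha H_X^*\otimes H_Y^*\ge\frac1\alpha\sum_{i=1}^n\mu_i+\frac a\alpha\,(aH_X\otimes H_Y).
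\]
The right side is a convex combination. Monotonicity and concavity of $A$, together with \eqref{eq:row}, yield
\[
\LL(T)\le\frac n\alpha\big[\RR(T)+\psi(\alpha)-\psi(n)\big]+\frac a\alpha\big[D_a(H,H_X\otimes H_Y)+\psi(\alpha)-\psi(a)\big].
\]
By \eqref{eq:binet}, $\psi(\alpha)-\psi(z)\le\ln(\alpha/z)+1/z-1/\alpha$ for $0<z\le\alpha$. Take expectations and apply Theorems~\ref{thm:chi} and~\ref{thm:valid} to obtain (i).

For (ii), put $\bar P=\E H^*$ and $\bar Q=\E[H_X^*\otimes H_Y^*]$. Jensen's inequality in \eqref{eq:Lambda} gives $\E\LL(T)\ge\bar P(T)-\Lambda_{\alpha,\bar Q}(T)$. By Theorem~\ref{thm:chi},
\[
\sup_T\E\LL(T)\ge c_*\chi^2(\bar P,\bar Q)/\alpha .
\]
Choose sets $B,C$ with $H_X(B)=H_Y(C)=1$ and $P_X(B)=P_Y(C)=0$. On $B\times C$ we have $\bar P=(a/\alpha)H$ and $\bar Q=(a/\alpha)^2H_X\otimes H_Y$. This set therefore contributes $1+\chi^2(H)$ to $1+\chi^2(\bar P,\bar Q)$. The set $B^c\times C^c$ has mass $n/\alpha$ under $\bar P$ and $(n/\alpha)^2$ under $\bar Q$, so it contributes at least $1$ by Cauchy--Schwarz. Hence $\chi^2(\bar P,\bar Q)\ge1+\chi^2(H)$.\qed

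\section{Limitations}
The results concern expected objectives, with the supremum outside the expectation. They do not bound the value of a critic fitted and evaluated on the same batch by the population MI. The upper bounds hold for any class of critics, but a fixed network need not attain the lower bounds. There is thus no conflict with consistency for a fixed compact class as $n\to\infty$. At finite $N$, validity holds only up to the error in Proposition~\ref{prop:trunc}. Theorem~\ref{thm:opt} compares exchangeable reweightings at the critic $\ln r$, and makes no claim of optimality among all contrastive objectives. We report no training experiments.

\end{document}
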